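# Sharp Sparsity Bounds for Projections onto a Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods for projection onto a simplex rely on the projection being sparse. Dai and Chen bounded the expected number of nonzero entries by about $\sqrt{2b\rho n}+\frac12$, where $b$ is the scale of the simplex and the $n$ inputs are i.i.d. uniform with density $\rho$. We show that uniformity, identical distribution and independence are all unnecessary: it suffices that each input has density at most $\rho$ given the others. When $b\rho n\to\infty$ and $b\rho=o(n)$, the largest possible expectation over this class is $\sqrt{2b\rho n}+\frac13+o(1)$. We also prove sharp moment inequalities of every order, a tail bound with the optimal variance, and a bound for inputs without densities. As an application, a deterministic algorithm on $k$ cores attains the optimal average runtime $O(n/k+\log k)$. Mean and tail bounds with the same leading constants extend to smooth optimization over general polytopes.

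## 1 Introduction

The projection of $d\in\mathbb R^n$ onto the simplex with scaling factor $b>0$ is
$$v^*:=\operatorname{argmin}_{v\in\Delta_b}\|v-d\|_2,\qquad \Delta_b:=\Big\{v\in\mathbb R^n\ \Big|\ \sum_{i=1}^n v_i=b,\ v\ge0\Big\}.$$
We study the number $N$ of nonzero entries of $v^*$ when $d$ is random.

### 1.1 Applications

Simplex projection is the main step in projecting onto the $\ell_1$ ball (Duchi et al. 2008), and it defines the sparsemax map used in machine learning (Martins and Astudillo 2016). In both settings a sparse output is the goal.

Sparsity also governs the cost of parallel computation. Dai and Chen (2022) project $k$ pieces of $d$ on separate cores, discard the entries that become zero, and project the remainder. Their Theorem 1 (we use the numbering of their appendix) states that i.i.d. $U[l,u]$ inputs satisfy
$$E[N]<\sqrt{\frac{2b(n+1)}{u-l}+\frac14}+\frac12. \tag{1}$$
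From this they derive an average runtime of $O(n/k+\sqrt{kn})$. For other i.i.d. inputs with a density, their Theorem 2 and its corollary give $N/n\to0$ in probability when $b=o(n)$, with no general rate.

The vectors arising in applications are seldom i.i.d. For example, a projected gradient step with added noise projects an arbitrary vector plus a random perturbation.

### 1.2 Contributions

Suppose that each $d_i$ has density at most $\phi_i$ given the other entries, and let $\lambda:=b\sum_i\phi_i$. Our main result, Theorem 3.1, is a family of moment inequalities whose first member is
$$E[N(N-1)]\le2\lambda.$$
This implies (1) with $n$ in place of $n+1$, and it allows adversarial means and dependent entries. Uniform inputs attain each inequality in the family up to a superexponentially small error. We then:

- obtain an exponential tail bound with the optimal variance (Corollary 3.2);
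- show that the optimal additive constant in (1) is $\frac13$, over the whole class with $\phi_i=1/(u-l)$ (Theorem 3.3);
- give a quantitative form of Dai and Chen's Theorem 2 that needs neither independence nor densities (Theorem 3.4);
- reduce their average runtime to the optimal $O(n/k+\log k)$ (Proposition 4.2);
- extend the mean and tail bounds to other polytopes and objectives (Theorem 5.1).

To our knowledge, (1) is the best previous bound of this kind. Chen et al. (2013) and Chen and Pittel (2018) prove sparsity for a different problem on the simplex, in which the quadratic form is random. Meyer and Woodroofe (2000) and Amelunxen et al. (2014) study the dimension of the face containing the projection of a Gaussian vector onto a cone.

Several ingredients are borrowed. Bounded-density inputs come from smoothed analysis (Spielman and Teng 2004, Beier and Vöcking 2006). Fixing all entries but one and comparing that entry with a threshold is the device behind the isolation lemma (Mulmuley et al. 1987). Section 5 uses the link between face dimension and the Jacobian of a projection, as Meyer and Woodroofe do. It also uses Alexandrov's classical method of integrating a Hessian determinant.

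Section 2 gives background and the input model. Section 3 presents the sparsity bounds, and Section 4 applies them to parallel algorithms. Section 5 treats extensions, and Section 6 concludes. Proofs are in Appendix A.

## 2 Background and Input Model

### 2.1 Properties of the Projection

**Proposition 2.1** (Held et al. 1974). *There is a unique $\tau\in\mathbb R$ with $\sum_i(d_i-\tau)_+=b$, and $v_i^*=(d_i-\tau)_+$ for all $i$.*

We call $\tau$ the *pivot*, and we call entry $i$ *active* if $d_i>\tau$. Deleting inactive entries leaves the pivot unchanged. Deleting arbitrary entries can only lower it:

**Proposition 2.2** (Dai and Chen 2022, Proposition 4). *For the same $b$, the pivot of a nonempty subvector of $d$ is at most $\tau$.*

We will let the scaling factor vary. Write $N(\beta)$ for the number of active entries at scale $\beta>0$, so that $N=N(b)$. Order the entries as $d_{(1)}\ge\dots\ge d_{(n)}$, and define the *breakpoints*
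$$B_j:=\sum_{a=1}^j\big(d_{(a)}-d_{(j+1)}\big)=\sum_{a=1}^j a\big(d_{(a)}-d_{(a+1)}\big),\qquad 1\le j<n.$$
The function $x\mapsto\sum_i(d_i-x)_+$ is strictly decreasing where it is positive, and it equals $B_j$ at $d_{(j+1)}$. Hence
$$N(\beta)>j\iff B_j<\beta. \tag{2}$$

### 2.2 Smooth Inputs

Let $d_{-i}$ and $d_{-S}$ denote $d$ with entry $i$, or the entries in $S$, removed. Given $\phi=(\phi_1,\dots,\phi_n)$, we call $d$ *$\phi$-smooth* if, for every $i$ and every Borel function $g\ge0$,
$$E[g(d_i,d_{-i})]\le\phi_i\,E\int_{\mathbb R}g(x,d_{-i})\,dx. \tag{3}$$
This says that $d_i$ has conditional density at most $\phi_i$ given $d_{-i}$. Throughout,
$$\Phi:=\sum_i\phi_i,\qquad\lambda:=b\Phi,\qquad m:=\sqrt{2\lambda}.$$

By *uniform inputs* we mean i.i.d. $U[l,u]$ entries, for which $\phi_i=\rho:=1/(u-l)$. Another example is $d=c+\zeta$, where the $\zeta_i$ are independent with densities at most $\phi_i$ and $c$ is any vector independent of $\zeta$. Every nondegenerate Gaussian vector is also smooth. A bound on the marginal densities alone would not suffice, since a vector with equal entries has $N=n$.

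**Proposition 2.3.** *Let $d$ be $\phi$-smooth.*

*(i) The subvector on a fixed index set $S$ is $(\phi_i)_{i\in S}$-smooth.*

*(ii) For every $S$ and Borel $g\ge0$, $\ E[g(d)]\le\big(\prod_{i\in S}\phi_i\big)E\int_{\mathbb R^S}g(x,d_{-S})\,dx$. In particular, $d$ has a density and its entries are almost surely distinct.*

*(iii) For a fixed partition of the indices into blocks $I_1,\dots,I_p$, the vector of block maxima is smooth with parameters $\sum_{i\in I_a}\phi_i$, $a=1,\dots,p$.*

## 3 Sparsity Bounds

### 3.1 Moments and Tails

Let $e_r$ be the elementary symmetric polynomial of degree $r$. We set $e_0=1$, and $e_r=0$ when there are fewer than $r$ arguments.

**Theorem 3.1.** *If $d$ is $\phi$-smooth, then for every $r\ge0$,*
$$E\big[e_r(1,2,\dots,N-1)\big]\le b^r e_r(\phi_1,\dots,\phi_n). \tag{4}$$
*In particular,*
$$E[N(N-1)]\le2\lambda\qquad\text{and}\qquad E[N]\le\sqrt{2\lambda+\tfrac14}+\tfrac12\le m+1. \tag{5}$$
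*For uniform inputs and $1\le r<n$, the two sides of (4) differ by at most $r\,n^{2r-2}(b\rho)^n/(n-r)!$.*

The argument given for (1) evaluates the means of uniform order statistics at the random index $N$. We instead charge each breakpoint to the entry that creates it. The rank of that entry turns out to be the Jacobian of a change of variables, so no information about order statistics is needed.

**Corollary 3.2.** *If $d$ is $\phi$-smooth, then for every $t>0$,*
$$P(N\ge1+m+t)\le\exp\Big(-\frac{3t^2}{2(m+t)}\Big).$$

For $t=o(m)$ this is a Gaussian tail with variance $m/3$. The next result shows that this variance cannot be lowered.

### 3.2 The Optimal Constant

Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and define
$$W_j:=\sum_{a=1}^ja\,\xi_a,\qquad Z_s:=1+|\{j\ge1\mid W_j<s\}|,\qquad\mu(s):=E[Z_s].$$
Thus $Z$ is the birth process that starts at $1$ and moves from $j$ to $j+1$ at rate $1/j$.

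**Theorem 3.3.**

*(i) Every $\phi$-smooth input satisfies $E[N]\le\mu(\lambda)+\frac{\max_i\phi_i}{\Phi}\,(\mu(\lambda)-1)$.*

*(ii) Uniform inputs satisfy $E[N]\ge E[\min\{n,Z_\lambda\}]$.*

*(iii) Let $n\to\infty$ with $b\rho n\to\infty$ and $b\rho=o(n)$. Then, over all $(\rho,\dots,\rho)$-smooth inputs,*
$$\sup E[N]=\sqrt{2b\rho n}+\frac13+o(1).$$
*Uniform inputs attain this expansion, and for them $(N-m)/\sqrt{m/3}$ converges in distribution to a standard normal variable.*

In this regime, no choice of means, marginals or dependence raises the expected support more than $o(1)$ above that of uniform inputs.

### 3.3 Inputs without Densities

**Theorem 3.4.** *Let $d$ be any random vector. Let $Q$ be such that, for every $i$, $x\in\mathbb R$ and $\eta>0$, almost surely $P(x\le d_i\le x+\eta\mid d_{-i})\le Q(\eta)$. Then for $1\le j<n$,*
$$P(N>j)\le\exp\Big(-\tfrac32\big(\sqrt j-2\sqrt{nQ(b/j)}\,\big)_+^2\Big).$$

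**Corollary 3.5.** *Let the entries be i.i.d. from a fixed distribution without atoms, and let $b=o(n)$. For each $\epsilon\in(0,1)$,*
$$P(N>\epsilon n)\le\exp\big(-(\tfrac32-o(1))\epsilon n\big).$$

Theorem 3.4 also covers finite precision. If independent entries with densities at most $\rho$ are rounded to a grid of width $\delta$, we may take $Q(\eta)=\rho(\eta+\delta)$. For fixed $b$ and $\rho$, a width $\delta=O(n^{-1/2})$ still gives $N=O(\sqrt n)$ with probability $1-e^{-\Omega(\sqrt n)}$.

## 4 Parallel Algorithms

We use an EREW PRAM with $1\le k\le n$ cores, where $n\ge2$. Comparisons and the four arithmetic operations on reals have unit cost.

By (2), the pivot can be found by sorting and then taking prefix sums, a method known as Sort and Scan. With the merge sort of Cole (1988), which sorts $p$ numbers on $p$ cores in $O(\log p)$ time, it handles $p\le n$ entries in $O((p\log n)/k+\log n)$ time.

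### 4.1 Parallel Pivot and Partition

The method of Dai and Chen splits $d$ into $k$ blocks of nearly equal size, projects each block, and projects the surviving entries serially. We consider the median pivot rule, whose serial runtime is linear in the worst case (Condat 2016).

**Proposition 4.1.** *On $\phi$-smooth inputs, at most $k+\sqrt{2k\lambda}$ entries survive in expectation, and the average runtime is $O(n/k+k+\sqrt{k\lambda})$. For uniform inputs with fixed $b,\rho$ and $k=o(n)$, the expected number of survivors is $(1+o(1))\sqrt{2k\lambda}$.*

Their runtime bound therefore holds for all smooth inputs with $\lambda=O(n)$. The term $\sqrt{kn}$ is inherent in the method, so removing it requires a different algorithm.

### 4.2 Block Screening

We apply Proposition 2.2 to a single subvector, the vector of block maxima. By Proposition 2.3(iii), it has the same value of $\lambda$ as $d$.

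> **Algorithm 1: Block Screening**
>
> **Input:** vector $d$, scaling factor $b$, $k$ cores. **Output:** projection $v^*$.
>
> 1. Set $\ell:=\lceil\log_2n\rceil$ and split the indices into $\lceil n/\ell\rceil$ blocks of size at most $\ell$.
> 2. Compute the vector $M$ of block maxima in parallel.
> 3. Compute the pivot $\hat\tau$ of $M$ by parallel Sort and Scan.
> 4. Gather the entries with $d_i>\hat\tau$ by a parallel scan.
> 5. Project these entries by parallel Sort and Scan, and set all others to zero.

**Proposition 4.2.** *Algorithm 1 is correct on every input and has worst-case runtime $O(\frac nk\log n)$. On $\phi$-smooth inputs with $\lambda=O(n^2/\log^4n)$, its average runtime is $O(n/k+\log k)$. On uniform inputs with fixed $b,\rho$, every correct deterministic algorithm has average runtime $\Omega(n/k+\log k)$.*

Once sparsity is known, the same order can also be reached with the parallel selection algorithm of Han (2007). Algorithm 1 needs only maxima, sorting and scanning, and it does not need to know $\phi$.

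### 4.3 Summary of Results

Table 1 compares our results with those of Dai and Chen.

**Table 1.** Sparsity and runtime for fixed $b$ and $\rho$. "Smooth" means $(\rho,\dots,\rho)$-smooth.

| Quantity | Dai and Chen (2022) | This paper |
|---|---|---|
| Bound on $E[N]$ | $m+\frac12+o(1)$, uniform | $m+\frac13+o(1)$, smooth, optimal |
| Upper tail at scale $\sqrt m$ | none | variance $m/3$, smooth, optimal |
| $P(N>\epsilon n)$ | $o(1)$, i.i.d. with a density | $e^{-\Omega(n)}$, whenever $Q(0+)=0$ |
| Average runtime | $O(n/k+\sqrt{kn})$, uniform | $O(n/k+\log k)$, smooth, optimal |

## 5 Sparsity for Extensions of Projection onto a Simplex

### 5.1 General Polytopes and Objectives

Let $K\subset\mathbb R^n$ be a nonempty polytope on which $\sum_iw_i|v_i|\le b$, where all $w_i>0$. Set $\kappa:=1$ if $K$ lies in the nonnegative orthant, and $\kappa:=2$ otherwise. Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient, with $L>0$. It need not be convex. Consider
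$$\min_{v\in K}\ f(v)-d^Tv. \tag{6}$$
Projection onto $K$ is the case $f(v)=\frac12\|v\|_2^2$, with $L=1$.

**Theorem 5.1.** *Let $d$ be $\phi$-smooth and set $\bar m:=\sqrt{2\kappa Lb\sum_i\phi_i/w_i}$. Almost surely (6) has a unique solution. The dimension $D$ of the smallest face of $K$ containing it satisfies*
$$E[D]\le\bar m,\qquad P(D\ge\bar m+t)\le\exp\Big(-\frac{3t^2}{2(\bar m+t)}\Big)\quad\text{for all }t>0.$$

For projection onto $\Delta_b$ we have $D=N-1$. By Theorem 3.3, neither the leading constant in $\bar m$ nor the variance $\bar m/3$ can be improved.

### 5.2 The $\ell_1$ Ball, the Weighted Simplex and Standard Form

**Corollary 5.2.** *For $\phi$-smooth $d$, the expected number of nonzero entries in the projection of $d$ onto $K$ is at most:*

*(i) $1+2\sqrt{b\Phi}$, if $K$ is the $\ell_1$ ball of radius $b$;*

*(ii) $1+\sqrt{2b\sum_i\phi_i/w_i}$, if $K=\{v\ge0\mid w^Tv=b\}$;*

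*(iii) $\operatorname{rank}A+\sqrt{2b\Phi}$, if $K=\{v\ge0\mid Av=c\}$ is nonempty and $\sum_iv_i\le b$ on $K$.*

## 6 Conclusion

A bound on conditional densities is enough to make a simplex projection sparse. Within that class, uniform inputs are extremal for the mean up to $o(1)$, and they match our moment and tail bounds. The resulting guarantees give a simple parallel algorithm with optimal average runtime.

Our bounds concern the worst input distribution in the class, and particular distributions can give much sparser projections. We have not tested Algorithm 1 numerically. We also leave open whether (4), with $D$ in place of $N-1$, holds for projection onto every polytope contained in $\{v\ge0\mid\sum_iv_i\le b\}$.

## Appendix A: Mathematical Proofs

**Proof of Proposition 2.3.** For (i), apply (3) to functions of the subvector. For (ii), apply (3) to each $i\in S$ in turn and use Tonelli's theorem.

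For (iii), let $M$ be the vector of block maxima. We have $g(M_a,M_{-a})\le\sum_{i\in I_a}g(d_i,M_{-a})$. For $i\in I_a$, the vector $M_{-a}$ is a function of $d_{-i}$. So (3) bounds the expectation of the $i$th term by $\phi_iE\int g(x,M_{-a})\,dx$. Summing over $i\in I_a$ proves the claim. ∎

For $n\ge2$, let $N_i(\beta)$ be the number of active entries when $d_{-i}$ is projected at scale $\beta$. Let $\Sigma_i:=\sum_{a\ne i}d_a$.

**Lemma A.1.** *Let $d$ be $\phi$-smooth, $n\ge2$, and let $h(j,\beta)\ge0$ be Borel. Then*
$$E\sum_{j:B_j<b}j\,h(j,B_j)\le\sum_{i=1}^n\phi_i\int_0^bE\big[h(N_i(\beta),\beta)\big]\,d\beta. \tag{7}$$
*For i.i.d. $U[0,1]$ entries, the left side equals*
$$\sum_{i=1}^n\int_0^bE\big[h(N_i(\beta),\beta)\,\mathbf 1\{\beta<\Sigma_i\}\big]\,d\beta. \tag{8}$$

*Proof.* Define the following functions of $x$, which depend on $d$ only through $d_{-i}$:
$$G_i(x):=\sum_{a\ne i}(d_a-x)_+,\qquad R_i(x):=|\{a\ne i\mid d_a>x\}|.$$
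Set $H_i(x):=R_i(x)\,h(R_i(x),G_i(x))$ if $0<G_i(x)<b$, and $H_i(x):=0$ otherwise.

The entries are almost surely distinct. If $d_i=d_{(j+1)}$ with $j\ge1$, then $R_i(d_i)=j$ and $G_i(d_i)=B_j>0$. If $d_i$ is the largest entry, then $H_i(d_i)=0$. So the sum on the left of (7) equals $\sum_iH_i(d_i)$.

The function $G_i$ is a piecewise linear decreasing bijection from $(-\infty,\max_{a\ne i}d_a)$ onto $(0,\infty)$, with slope $-R_i(x)$. If $G_i(x)=\beta>0$, then $x$ is the pivot of $d_{-i}$ at scale $\beta$, so $R_i(x)=N_i(\beta)$. Substituting $\beta=G_i(x)$ gives
$$\int_{\mathbb R}H_i(x)\,dx=\int_0^bh(N_i(\beta),\beta)\,d\beta.$$
Now (3) yields (7).

For $U[0,1]$ entries, $E[H_i(d_i)\mid d_{-i}]=\int_0^1H_i(x)\,dx$. The same substitution restricts $\beta$ to $\beta<G_i(0)=\Sigma_i$, which gives (8). ∎

**Proof of Theorem 3.1.** Let $T_r(j):=e_r(1,\dots,j-1)$. For $r\ge1$ we have $T_r(1)=0$ and $T_r(j+1)-T_r(j)=jT_{r-1}(j)$. By (2),
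$$T_r(N)=\sum_{j:B_j<b}j\,T_{r-1}(j).$$

We prove (4) for all $n$ and $b$ by induction on $r$. The cases $r=0$ and $n=1$ are immediate. Otherwise, apply (7) with $h=T_{r-1}$, and then the induction hypothesis to the smooth vectors $d_{-i}$:
$$E[T_r(N)]\le\sum_i\phi_i\int_0^b\beta^{r-1}e_{r-1}(\phi_{-i})\,d\beta=\frac{b^r}{r}\sum_i\phi_ie_{r-1}(\phi_{-i})=b^re_r(\phi).$$
Taking $r=1$ gives $E[N(N-1)]\le2\lambda$. The rest of (5) follows from $E[N]^2\le E[N^2]$.

For uniform inputs, translate and rescale to $U[0,1]$, which replaces $b$ by $b\rho$. Let $\delta_{n,r}(b):=\binom nrb^r-E[T_r(N)]$, so that $\delta_{n,0}=0$. The event $\Sigma_i\le\beta$ has probability at most $\beta^{n-1}/(n-1)!$, and on it $N_i(\beta)=n-1$ almost surely. Therefore (8) gives
$$\delta_{n,r}(b)\le n\int_0^b\Big(\delta_{n-1,r-1}(\beta)+T_{r-1}(n-1)\frac{\beta^{n-1}}{(n-1)!}\Big)d\beta.$$
By induction on $r$,
$$\delta_{n,r}(b)\le b^n\sum_{a=1}^r\frac{T_{r-a}(n-a)}{(n-a)!}.$$
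Since $T_s(j)\le\binom j2^s\le n^{2s}$ for $j\le n$, this is at most $r\,n^{2r-2}b^n/(n-r)!$. ∎

**Proof of Corollary 3.2.** Multiply (4) by $\theta^r$, where $\theta>0$, and sum over $r$:
$$E\prod_{a=1}^{N-1}(1+\theta a)\le\prod_{i=1}^n(1+\theta b\phi_i)\le e^{\theta\lambda}.$$
By Markov's inequality, for every integer $j\ge1$,
$$P(N>j)\le e^{\theta\lambda}\prod_{a=1}^j(1+\theta a)^{-1}. \tag{9}$$

Let $x:=m+t$ and $j:=\lceil x\rceil$. The standard inequality $(1+z)\log(1+z)-z\ge\frac{z^2}{2(1+z/3)}$ for $z\ge0$ gives
$$\sum_{a=1}^j\log(1+\theta a)\ge\int_0^x\log(1+\theta y)\,dy\ge\frac{\theta x^2}{2(1+\theta x/3)}.$$
Choose $\theta:=3t/(mx)$, so that $1+\theta x/3=x/m$. The logarithm of the right side of (9) is then at most $\theta m^2/2-\theta mx/2=-3t^2/(2x)$. ∎

**Lemma A.2.** *As $m=\sqrt{2\lambda}\to\infty$, we have $E[(Z_\lambda-m)^2]=m/3+o(m)$ and $\mu(\lambda)=m+\frac13+o(1)$.*

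*Proof.* Fix $x\in\mathbb R$ and let $j:=\lfloor m+x\sqrt{m/3}\rfloor$. Then
$$E[W_j]=\frac{j(j+1)}2=\lambda+x\sqrt{m^3/3}+O(m),\qquad\operatorname{Var}(W_j)\sim m^3/3.$$
Lyapunov's central limit theorem gives
$$\frac{W_j-\lambda}{\sqrt{m^3/3}}\ \Rightarrow\ \mathcal N(x,1). \tag{10}$$
Since $Z_\lambda>j$ exactly when $W_j<\lambda$, the variable $X_\lambda:=(Z_\lambda-m)/\sqrt{m/3}$ converges in distribution to $\mathcal N(0,1)$.

Next we show that $X_\lambda^2$ is uniformly integrable. For any $j\ge1$, we have $P(W_j<\lambda)\le e^{\theta\lambda}E[e^{-\theta W_j}]$, which is (9) with $Z_\lambda$ in place of $N$. Hence $Z_\lambda$ obeys the tail bound of Corollary 3.2.

For the lower tail, take $2\le t\le m-1$ and $j:=\lfloor m-t\rfloor$. Then
$$\lambda-E[W_j]\ge\frac{mt-m}2\ge\frac{mt}4,\qquad E\big[(W_j-E[W_j])^4\big]\le9\Big(\sum_{a\le j}a^2\Big)^2\le9m^6.$$
Thus $P(Z_\lambda\le m-t)=P(W_j\ge\lambda)=O(m^2/t^4)$. For $t>m-1$ this probability is zero. Together the two tails give $P(|X_\lambda|>y)=O(y^{-4})$, uniformly in $m\ge1$ and $y\ge4$. It follows that $E[X_\lambda^2]\to1$, which is the first claim.

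The generator of $Z$ is $\mathcal Lg(j):=(g(j+1)-g(j))/j$. The jump rates are at most one, so the number of jumps by any fixed time is dominated by a Poisson variable. The Kolmogorov equations therefore hold for polynomially bounded functions. Since $\mathcal L$ maps $j(j-1)$ to the constant $2$, we get $E[Z_\lambda(Z_\lambda-1)]=2\lambda=m^2$. Hence
$$2m^2-(2m-1)\mu(\lambda)=E[(Z_\lambda-m)^2]=m/3+o(m).$$
Solving for $\mu(\lambda)$ gives the second claim. ∎

**Proof of Theorem 3.3.**

*(i)* The case $n=1$ is trivial, so let $n\ge2$. Write $E_j$ for expectation when the birth process starts at $j$, and set
$$\mu_s(j):=E_j[Z_s],\qquad q_s(j):=E_j[1/Z_s].$$
The forward and backward Kolmogorov equations give
$$\partial_s\mu_s=\mathcal L\mu_s=q_s,\qquad\mathcal Lq_s(j)=-E_j\Big[\frac1{Z_s^2(Z_s+1)}\Big].$$
Under $E_j$ we have $Z_s\ge j$. Consequently
$$0\le q_s(j)-q_s(j+1)\le\frac{q_s(j)}{j+1}\le\frac{q_s(1)}{j+1}. \tag{11}$$

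Put $s(\beta):=\Phi\cdot(b-\beta)$ and follow the function $\beta\mapsto\mu_{s(\beta)}(N(\beta))$ on $(0,b]$. Almost surely it starts at $\mu(\lambda)$ and ends at $N$. Between breakpoints its derivative is $-\Phi\,q_{s(\beta)}(N(\beta))$. At a breakpoint $B_j<b$ it jumps by $j\,q_{s(B_j)}(j)$. Applying (7) to the sum of the jumps gives
$$E[N]\le\mu(\lambda)+\int_0^bE\sum_i\phi_i\big[q_{s(\beta)}(N_i(\beta))-q_{s(\beta)}(N(\beta))\big]\,d\beta. \tag{12}$$

If entry $i$ is inactive at scale $\beta$, then $N_i(\beta)=N(\beta)$ and its bracket vanishes. If it is active, Proposition 2.2 shows that the other active entries stay active after it is deleted. Then $N_i(\beta)\ge\max\{1,N(\beta)-1\}$, and by (11) its bracket is at most $q_{s(\beta)}(1)/N(\beta)$.

There are $N(\beta)$ active entries, so the integral in (12) is at most
$$\max_i\phi_i\int_0^bq_{s(\beta)}(1)\,d\beta=\frac{\max_i\phi_i}{\Phi}\int_0^\lambda q_s(1)\,ds=\frac{\max_i\phi_i}{\Phi}\,(\mu(\lambda)-1).$$

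*(ii)* Rescale to $U[0,1]$, so that $\lambda=bn$, and let $\nu(\beta):=E[N(\beta)]$. By (8) with $h=1/j$,
$$\nu(\beta)=1+\sum_i\int_0^\beta E\Big[\frac{\mathbf 1\{y<\Sigma_i\}}{N_i(y)}\Big]dy.$$
The integrand is nonincreasing in $y$, so $\nu$ is concave.

Let $\xi_0$ be one more independent exponential variable with mean one, and let $\Gamma:=\xi_0+\dots+\xi_n$. The vector $(\xi_0,\dots,\xi_n)/\Gamma$ is independent of $\Gamma$ and has the law of the spacings of $n$ uniform points. We may therefore take $B_j=W_j/\Gamma$, with the breakpoints independent of $\Gamma$.

By (2), $N(\lambda/\Gamma)=\min\{n,Z_\lambda\}$. Since $E[1/\Gamma]=1/n$, Jensen's inequality gives
$$E[\min\{n,Z_\lambda\}]=E[\nu(\lambda/\Gamma)]\le\nu(\lambda/n)=E[N].$$

*(iii)* The assumptions say that $m\to\infty$ and $m=o(n)$. By (i) and Lemma A.2,
$$\sup E[N]\le\mu(\lambda)+O(m/n)=m+\tfrac13+o(1).$$
Also $E[(Z_\lambda-n)_+]\le E[(Z_\lambda-m)^2]/(n-m)=o(1)$, so (ii) gives the matching lower bound for uniform inputs.

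Finally, in the representation used for (ii), $P(N>j)=P(W_j<b\Gamma)$ for $j<n$. The difference $b\Gamma-\lambda$ is $O(\lambda/\sqrt n)=o(m^{3/2})$ in probability. The normal limit follows from (10) and Slutsky's theorem. ∎

**Proof of Theorem 3.4.** Let $\eta:=b/j$ and $d':=d+\eta U$, where $U$ is uniform on $[0,1]^n$ and independent of $d$. For Borel $g\ge0$,
$$E[g(d')]=\frac1\eta\int E\big[g(x,d'_{-i})\,\mathbf 1\{x-\eta\le d_i\le x\}\big]dx\le\frac{Q(\eta)}\eta\,E\int g(x,d'_{-i})\,dx.$$
The inequality follows by conditioning on $(d_{-i},U_{-i})$. So $d'$ is smooth with all parameters equal to $Q(\eta)/\eta$.

Each order statistic of $d'$ exceeds that of $d$ by an amount in $[0,\eta]$. Thus the breakpoints of $d'$ satisfy $B'_j\le B_j+j\eta=B_j+b$. By (2), $N>j$ implies that $d'$ has more than $j$ active entries at scale $2b$.

For $d'$ at that scale, the parameter $m$ equals $m':=2\sqrt{jnQ(\eta)}$. If $m'\ge j$, the asserted bound is $1$. Otherwise Corollary 3.2 with $t=j-m'$ gives $P(N>j)\le\exp(-3(j-m')^2/(2j))$, as claimed. ∎

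**Proof of Corollary 3.5.** The distribution function $F$ is continuous, and hence uniformly continuous. So $Q(\eta):=\sup_x(F(x+\eta)-F(x))$ tends to zero with $\eta$. Apply Theorem 3.4 with $j=\lfloor\epsilon n\rfloor$, noting that $b/j\to0$. ∎

**Proof of Proposition 4.1.** Let $\Phi_a$ be the sum of the $\phi_i$ over block $a$. By (5) and the Cauchy–Schwarz inequality, the expected number of survivors is at most
$$\sum_{a=1}^k\big(1+\sqrt{2b\Phi_a}\big)\le k+\sqrt{2k\lambda}.$$
The local projections take $O(n/k)$ time in the worst case, and the final projection is linear in the number of survivors. For uniform inputs with $k=o(n)$, apply Theorem 3.3(iii) to each block. ∎

**Proof of Proposition 4.2.** Since $M$ is a subvector of $d$, we have $\hat\tau\le\tau$. Step 4 therefore discards only inactive entries, which proves correctness.

Step 3 sorts $O(n/\log n)$ numbers, so Steps 1–4 take $O(n/k+\log n)$ time. Let $\hat N$ be the number of active entries of $M$. Only the corresponding $\hat N$ blocks contain entries above $\hat\tau$, so Step 5 receives at most $\min\{n,\ell\hat N\}$ entries. This gives the worst-case bound.

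By Proposition 2.3(iii) and (5), $E[\hat N]\le1+m$. The average runtime is thus
$$O\Big(\frac nk+\log n+\frac{(1+m)\log^2n}k\Big).$$
The assumption on $\lambda$ makes the last term $O(n/k)$, and $\log n\le\log k+n/k$.

For the lower bound, note first that a correct algorithm reads every entry. Otherwise some change to an unread entry would alter the projection but not the output. Reading takes $\Omega(n/k)$ time.

After $t$ steps, each stored real is the value of a rational expression in at most $2^t$ entries of $d$, and only countably many such expressions can occur. Two distinct rational functions agree only on a null set. If $\mathcal I$ is the active set and $N\ge2$, a nonzero output equals $d_i-(\sum_{a\in\mathcal I}d_a-b)/N$, which involves all $N$ active entries. Hence almost surely the runtime is at least $\log_2N$. By Theorem 3.3(iii), $N\ge m/2=\Omega(\sqrt n)$ with probability tending to one. So the average runtime is also $\Omega(\log n)$, and $\log n\ge\log k$. ∎

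**Proof of Theorem 5.1.** We use two known facts about a finite convex function $\psi$ on $\mathbb R^p$. By Alexandrov's theorem, $\psi$ has a second-order Taylor expansion at almost every point, with a positive semidefinite Hessian $\nabla^2\psi$. By McCann (1997, Corollary 4.3), $\nabla\psi$ pushes the measure $\det\nabla^2\psi(x)\,dx$ forward to a restriction of Lebesgue measure. In particular, for Borel $g\ge0$,
$$\int g(\nabla\psi(x))\det\nabla^2\psi(x)\,dx\le\int g(y)\,dy. \tag{13}$$

*Step 1: a lower bound on the Hessian.* The function $\Psi(x):=\max_{v\in K}\{x^Tv-f(v)\}$ is finite and convex. Let $X$ be a Borel set of full measure on which it has a second-order expansion. By Proposition 2.3(ii), $d\in X$ almost surely.

Every maximizer is a subgradient of $\Psi$. So for $x\in X$ the maximizer is unique and equals $v=v(x):=\nabla\Psi(x)$. Let $\Pi=\Pi(x)$ be the orthogonal projector onto the direction space of the smallest face containing $v$. Both are Borel functions on $X$.

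The point $v$ lies in the relative interior of that face. Hence $\Pi(x-\nabla f(v))=0$, and $v+\Pi y/L\in K$ for all small $y$. Using this point and the inequality $f(v+z)\le f(v)+\nabla f(v)^Tz+\frac L2\|z\|_2^2$, we obtain
$$\Psi(x+y)\ge\Psi(x)+v^Ty+\frac1{2L}\,y^T\Pi y.$$
Therefore $L\nabla^2\Psi(x)\succeq\Pi$. The determinant is monotone on positive semidefinite matrices, so for every index set $S$,
$$0\le\det\Pi_{SS}\le L^{|S|}\det\big(\nabla^2\Psi(x)\big)_{SS}. \tag{14}$$

*Step 2: an upper bound on a determinant.* Let $\omega_1,\dots,\omega_n\ge0$ be integrable Borel functions on $\mathbb R$. Fix a nonempty set $S$ and the coordinates $x_{-S}$, and apply (13) to the convex function $\Psi(\cdot,x_{-S})$. With (14), this gives
$$\int_{\mathbb R^S}\mathbf 1_X(x)\det\Pi(x)_{SS}\prod_{i\in S}\omega_i(v_i(x))\,dx_S\le\prod_{i\in S}\Big(L\int\omega_i\Big).$$

From now on evaluate $v$ and $\Pi$ at $d$, and set $\Omega:=\operatorname{diag}(\omega_i(v_i))$. Expanding in principal minors and using Proposition 2.3(ii),
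$$E[\det(I+\Omega\Pi)]=\sum_SE\Big[\det\Pi_{SS}\prod_{i\in S}\omega_i(v_i)\Big]\le\prod_{i=1}^n\Big(1+L\phi_i\int\omega_i\Big). \tag{15}$$

*Step 3: the choice of weights.* For $\alpha,\gamma>0$, take $\omega_i(y):=(e^{\alpha-\gamma w_i|y|}-1)_+$. When $\kappa=1$, set $\omega_i$ to zero on $y<0$. Then
$$\int\omega_i=\frac{\kappa c_\alpha}{\gamma w_i},\qquad c_\alpha:=e^\alpha-1-\alpha.$$

Write $\Pi=VV^T$, where $V$ has $D$ orthonormal columns, and let $V_S$ consist of the rows indexed by $S$. Sylvester's identity and the Cauchy–Binet formula give
$$\det(I+\Omega\Pi)=\det\big(V^T(I+\Omega)V\big)=\sum_{|S|=D}(\det V_S)^2\prod_{i\in S}\big(1+\omega_i(v_i)\big).$$
The coefficients $(\det V_S)^2$ sum to one. Each product is at least $e^{\alpha D-\gamma b}$, because $\sum_iw_i|v_i|\le b$. So $\det(I+\Omega\Pi)\ge e^{\alpha D-\gamma b}$, which also holds when $D=0$. By (15),
$$\log E[e^{\alpha D}]\le\gamma b+\frac{c_\alpha\bar m^2}{2\gamma b}.$$

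*Step 4: optimization.* The minimum over $\gamma$ is $\bar m\sqrt{2c_\alpha}$. For $0<\alpha<3$, comparing power series gives $2c_\alpha\le\alpha^2/(1-\alpha/3)$. Since $\sqrt{1+z}\le1+z/2$,
$$\log E[e^{\alpha D}]\le\bar m\alpha+\frac{\bar m\alpha^2}{6(1-\alpha/3)}.$$
Jensen's inequality with $\alpha\downarrow0$ gives $E[D]\le\bar m$. Markov's inequality with $\alpha=3t/(\bar m+t)$ gives the tail bound. ∎

**Proof of Corollary 5.2.** A point of the $\ell_1$ ball or the weighted simplex in the relative interior of a face of dimension $D$ has at most $D+1$ nonzero entries. In (iii), a point with support $S$ lies in the relative interior of a face of dimension $|S|-\operatorname{rank}A_S$, where $A_S$ consists of the columns indexed by $S$. Hence $|S|\le D+\operatorname{rank}A$. Now apply Theorem 5.1 with $L=1$, taking $\kappa=2$ in (i) and $\kappa=1$ in (ii) and (iii). ∎
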